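\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm d}

\title{\LARGE \bf
Safety-constrained tracking of the unmeasured load of an unknown flexible transmission
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider funnel control of the load of a flexible transmission when
only the motor angle is measured. Motor, shaft and nonlinear load
torque are unknown within a given compact family. The shaft has either
a density of bounded variation and damped ends, or an arbitrary inertia
distribution and distributed damping. The system starts at rest, and
reference and disturbance vanish during a start-up interval. Under a
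unique continuation condition on the load torques, which holds for
gravity, one controller keeps the undisturbed load in any funnel of
positive minimal width. For positive wave travel times, this condition
is also necessary. For load disturbances of size $D$, we determine the
narrowest achievable funnel to first order in $D$, and exactly when
the disturbance is the only load torque. Its radius is $D$ times the
$\mathrm L^1$ norm of the linearized impulse response of the load over
one round trip of the waves. For fixed $D>0$, arbitrarily narrow
funnels are achievable if and only if the inertia of every shaft in
the family is singular with respect to its compliance.
\end{abstract}

\section{INTRODUCTION}
We study a motor that drives a gravitationally loaded inertia through
a flexible shaft. The input is the motor torque, and the only measured
signal is the motor angle $y$. The quantity to be kept safe is the
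load angle $\theta$ at the far end. Given a reference $r$ and a bounded
positive function $\varphi$, the objective is
$\varphi(t)|\theta(t)-r(t)|<1$ for all $t\geq0$.

Hastir and Reis \cite{HR} achieved this objective for the motor angle
and pointed out that their controller does not directly constrain the
load. The load poses a different problem. Its angle is not measured,
and it is separated from the motor by the travel time $\tau$ of the
torsional waves. A disturbance acts on it for a time $2\tau$ before
any response can arrive, however high the gain. One would like to know
which funnels remain possible, and how much is lost by not knowing
the plant.

Funnel control goes back to \cite{IRS} and is surveyed in \cite{BIR};
the design in \cite{HR} builds on \cite{HRpos}. The closest work on
the far end of a shaft is \cite{BGMR}. It uses the length and material
constants of a drill string and keeps the bit velocity in a funnel
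around a reference that the controller itself modifies. A similar
correction is used for systems with small delays in \cite{BBHR}.
Safety of a linear ODE at the far end of a hyperbolic PDE is obtained
in \cite{WK1} by adaptive state feedback, and in \cite{WK2} for a known
model with a measured distal output. For known models, motion planning
and prediction through a wave equation are treated in
\cite{FMRR,SZ,BLK}.

Here the reference is not modified, the load is nonlinear and never
measured, and the plant is an unknown member of a compact family. The
shafts have either densities of bounded variation and damped ends, or
arbitrary inertia distributions and distributed damping. We assume a
start from rest, a start-up interval without disturbance and with zero
reference, and a unique continuation condition (U) on the load
torques. Theorem~\ref{thm:one} shows that not knowing the plant then
costs arbitrarily little: one controller reproduces, uniformly in time,
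the bounded trajectories that plant-specific controllers produce after
the start-up under slightly larger disturbances.
Theorem~\ref{thm:limit} determines the best funnel for a known plant,
to first order in the disturbance size. Together they give every
funnel in the undisturbed case (Corollary~\ref{cor:funnel}) and the
limit of performance in the disturbed case (Corollary~\ref{cor:limit}).
We also show that neither (U) nor the disturbance-free start-up can be
dropped.

Several ideas are borrowed. The controller runs a copy of the plant
as a guide, as in differential games \cite{KS}, and selects it from a
finite cover, as in \cite{And}. That a lumped delay costs the
$\mathrm L^1$ norm of a truncated impulse response is known for linear
systems \cite{Mir}. Lemma~\ref{lem:ident} is related to the inverse
problem for damped strings \cite{KN}.

The model and its input--output properties are given in
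Section~\ref{sec:Model} and the controller in Section~\ref{sec:Track}.
Section~\ref{sec:Funnels} determines the achievable funnels, and
Section~\ref{sec:Example} evaluates them for the system of \cite{HR}.

\section{MODEL DESCRIPTION}\label{sec:Model}
As spatial variable we use the compliance accumulated from the motor,
normalized to $x\in[0,1]$. The rigidity then becomes a constant $k>0$.
Inertia and viscous damping, including those of motor and load, are
finite nonnegative measures $m$ and $\gamma$ on $[0,1]$. The torsional
angle $q(t,x)$ starts from $q=\dot q=0$ and satisfies
\begin{align}
\tfrac{\mathrm d^2}{\mathrm dt^2}\!\int\! q\zeta\dd m
&+\tfrac{\mathrm d}{\mathrm dt}\!\int\! q\zeta\dd\gamma
+k\!\int_0^1\! q_x\zeta'\dd x\nonumber\\
&=u\,\zeta(0)+F\,\zeta(1),\qquad F:=w-f(\theta),
\label{eq:plant}
\end{align}
for all $\zeta\in\mathrm H^1(0,1)$. Here $y=q(\cdot,0)$,
$\theta=q(\cdot,1)$, $u$ is the motor torque and $w$ is a disturbance.
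Gravity corresponds to $f=\kappa\sin$.

Fix $K\geq1$. A \emph{plant} is a tuple $P=(k,m,\gamma,f)$ such that
$k$, $m([0,1])$, $J_m:=m(\{0\})$ and $J_l:=m(\{1\})$ lie in $[1/K,K]$,
\[
f\in\mathrm W^{2,\infty}(\mathbb R),\quad f(0)=0,\quad
|f|,|f'|,|f''|\leq K,
\]
and one of the following holds:
\begin{itemize}
\item[(a)] $m=\rho\dd x+J_m\delta_0+J_l\delta_1$ and
$\gamma=d_m\delta_0+d_l\delta_1$, where $\rho(x),d_m,d_l\in[1/K,K]$ and
$\rho$ has total variation at most $K$;
\item[(b)] $m/K\leq\gamma\leq Km$.
\end{itemize}
Type (a) contains the model of \cite{HR} as well as tapered and stepped
shafts. Type (b) requires no regularity and includes chains of discs
joined by massless springs. In both cases $\gamma\leq K^2m$. With weak
convergence of $m,\gamma$ and locally uniform convergence of $f$, the
plants form a compact metrizable space, by the theorems of Helly and
Arzel\`a--Ascoli. The \emph{travel time} is
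\begin{equation}
\tau:=k^{-1/2}\int_0^1\sqrt{m'(x)}\dd x\leq K,
\label{eq:tau}
\end{equation}
where $m'$ is the density of the absolutely continuous part of $m$.

Throughout, $\mathcal P$ is a closed set of plants and
$\bar\tau:=\sup_{\mathcal P}\tau$. Functions of time are extended by
zero to $t<0$. Unless stated otherwise, $C$ denotes constants that
depend only on $K$.

Write $u=v-y$ with a new input $v$, and let
$\mathfrak a(q,q):=k\int|q'|^2\dd x+|q(0)|^2$. The state
$\xi=(q,\dot q)$ lies in $V\times\mathrm L^2(m)$, where $V$ consists of
the $\mathrm H^1$ functions that are affine on the gaps of
$\operatorname{supp}m$. For $v=F=0$, equation \eqref{eq:plant} defines
a contraction semigroup for the norm
$\|\xi\|^2=\mathfrak a(q,q)+\int\dot q^2\dd m$, with
\begin{equation}
\tfrac{\mathrm d}{\mathrm dt}\|\xi\|^2=-2\int\dot q^2\dd\gamma.
\label{eq:diss}
\end{equation}
The inputs $v$ and $F$ act through bounded operators, since
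$J_m,J_l>0$. Hence
\begin{equation}
\theta=g*F+h*v,\qquad y=h*F+p*v,
\label{eq:io}
\end{equation}
with kernels $g,h,p$ that do not depend on $f$. The equality of the two
cross kernels is verified below. As $f$ is Lipschitz, locally
integrable $v,w$ give a unique global solution.

To compute the Laplace transforms, set $\mu_s:=s^2m+s\gamma$ and solve
\begin{align*}
\alpha(x)&=1+\tfrac xk+\tfrac1k\textstyle\int_{[0,x]}(x-x')\alpha(x')\,\mu_s(\mathrm dx'),\\
\sigma(x)&=\tfrac xk+\tfrac1k\textstyle\int_{[0,x]}(x-x')\sigma(x')\,\mu_s(\mathrm dx'),\\
\beta(x)&=1+\tfrac1k\textstyle\int_{[x,1]}(x'-x)\beta(x')\,\mu_s(\mathrm dx').
\end{align*}
Put $A:=\alpha(1)$, $S:=\sigma(1)$, $B:=\beta(0)$. The Wronskian
$k(\alpha'\beta-\alpha\beta')$ is constant and equals
\[
\Delta:=1+\int\alpha\dd\mu_s=B+\int\beta\dd\mu_s.
\]
By iteration, $A,B,S,\Delta$ are entire functions of $s$ with
nonnegative Taylor coefficients, locally bounded uniformly in $P$. The
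responses to unit torques at $x=1$ and $x=0$ are $\alpha/\Delta$ and
$\beta/\Delta$. Comparing Cauchy data at $x=0$ gives
$B\alpha-\beta=\Delta\sigma$. Therefore
\begin{equation}
\widehat g=\frac A\Delta,\quad\widehat h=\frac1\Delta,\quad
\widehat p=\frac B\Delta,\quad AB-S\Delta=1.
\label{eq:transfer}
\end{equation}
Testing the equation for $\alpha$ with $\bar\alpha$ yields
\begin{equation}
\Delta\bar A=\mathfrak a(\alpha,\alpha)+\int|\alpha|^2\dd\mu_s,
\label{eq:green}
\end{equation}
and the same holds for $B$ and $\beta$. Let
$b_\eta:=\eta^{-1}\mathbf 1_{[0,\eta]}$.

\begin{lemma}\label{lem:kernels}
(i) The kernels $g,h,p$ are $\mathrm C^1$ on $[0,\infty)$ and vanish at
$0$. They and their derivatives are bounded by $C$, and
$\dot g(0)=1/J_l$.

(ii) They belong to $\mathrm L^1$ and depend continuously on $P$, both
in $\mathrm L^1$ and locally uniformly.

(iii) We have $\inf\operatorname{supp}h=\tau$. For every $\eta>0$ there
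is a continuous $\phi$ with compact support in $(0,\infty)$ such that
\begin{equation}
\|h*\phi-b_\eta(\cdot-\tau)\|_1\leq\eta.
\label{eq:filter}
\end{equation}
\end{lemma}
\begin{proof}
(i) The pair $(h,g)$ equals $(y,\theta)$ for the free motion $\xi$ with
$\xi(0)=(0,\mathbf 1_{\{1\}}/J_l)$. Likewise $(p,h)$ arises from
$(0,\mathbf 1_{\{0\}}/J_m)$. The energy norm controls the angles and
velocities at both ends, which gives the claim.

(ii) For fixed $s>0$, the functions $\alpha,\beta$ are uniformly
Lipschitz in $x$. By Arzel\`a--Ascoli and uniqueness for the integral
equations, they depend continuously on $P$. So do the transforms
\eqref{eq:transfer}, and by (i) so do the kernels, locally uniformly.
It remains to bound their tails uniformly in $P$.

For type (b), the functional $\|\xi\|^2+\epsilon\int q\dot q\dd m$ with
small $\epsilon=\epsilon(K)$ gives uniform exponential decay.

For type (a), we work on the imaginary axis. The imaginary part of
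\eqref{eq:green} at $s=i\omega$ is $\omega(d_m+d_l|A|^2)$. With the
corresponding identity for $B$, this gives
\begin{equation}
|\omega|\,(1+|A|+|B|)\leq C|\Delta|\qquad(s=i\omega).
\label{eq:axis}
\end{equation}
Since $\Delta(0)=1$, it follows that $|\Delta(i\omega)|\geq1/C$ for all
$\omega$. In particular, the Fourier transforms of the kernels are the
boundary values of \eqref{eq:transfer}.

For smooth $\rho$ and $|\operatorname{Re}s|\leq1$, the quantity
$\mathcal E=k|\alpha'|^2+|s|^2\rho|\alpha|^2$ satisfies
$\mathcal E'\leq(C+|\rho'|/\rho)\mathcal E$ on $(0,1)$, and
$\mathcal E(0+)\leq C(1+|s|)^4$. By approximation of $\rho$, and by
symmetry for $\beta$, we obtain in this strip
\[
|A|+|B|\leq C(1+|s|),\qquad|\Delta|\leq C(1+|s|)^3.
\]
By Cauchy's estimate, the derivatives obey the same bounds on the
axis. Together with \eqref{eq:axis}, this yields, at $s=i\omega$ with
$|\omega|\geq1$,
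\begin{equation}
|\widehat g\,'|+|\widehat h\,'|+|\widehat p\,'|\leq C\omega^2|\widehat h|.
\label{eq:deriv}
\end{equation}

For the first free motion in (i), we have
$\langle\xi(\eta),\xi(0)\rangle=\dot g(\eta)$, and thus
$\|\xi(\eta)-\xi(0)\|^2\leq2(\dot g(0)-\dot g(\eta))$. Applying
\eqref{eq:diss} to $\xi(\cdot+\eta)-\xi$ gives
\begin{multline*}
\|\dot g(\cdot+\eta)-\dot g\|^2_{\mathrm L^2(\mathbb R)}
+\|\dot h(\cdot+\eta)-\dot h\|^2_{\mathrm L^2(\mathbb R)}\\
\leq C(\eta+\dot g(0)-\dot g(\eta)).
\end{multline*}
For $N\geq1$, integrate against $Ne^{-N\eta}\dd\eta$. The right side
becomes $C(N^{-1}+J_l^{-1}-N^2\widehat g(N))$. Now $1/\widehat g(N)$ is
the minimum of $\mathfrak a(\zeta,\zeta)+\int\zeta^2\dd\mu_N$ subject to
$\zeta(1)=1$. The choice $\zeta=(1-N(1-x))_+$ shows that
$1/\widehat g(N)\leq J_lN^2+CN$, so the right side is at most $C/N$. On
the left, Plancherel's theorem produces the weight
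$2\omega^2/(N^2+\omega^2)$. The motor impulse is treated in the same
way, and hence
\begin{equation}
\int_{|\omega|\geq N}\omega^2
\bigl(|\widehat g|^2+|\widehat h|^2+|\widehat p|^2\bigr)(i\omega)\dd\omega
\leq\frac CN.
\label{eq:hf}
\end{equation}

Write $g=\sum g_N$, $N=1,2,4,\dots$, by a smooth dyadic partition in
frequency, where $g_1$ contains the low frequencies. By
\eqref{eq:deriv} and \eqref{eq:hf},
$\|g_N\|_2\leq CN^{-3/2}$ and $\|t\,g_N\|_2\leq CN^{1/2}$. The
Cauchy--Schwarz inequality, with a split at $|t|=N^2$ for the first
bound, gives
\[
\int_{|t|>T}|g_N|\dd t\leq C\min\{N^{-1/2},(N/T)^{1/2}\}.
\]
Summation yields $\int_T^\infty|g|\leq CT^{-1/4}$. The same argument
applies to $h$ and $p$.

(iii) Let $\alpha_0(x,s)$ solve
$\alpha_0(x)=1+\frac{s^2}k\int_{[0,x]}(x-x')\alpha_0\dd m$. Krein's
formula, valid for every finite measure $m$, states that
$s^{-1}\log\alpha_0(1,s)\to\tau$ as $s\to\infty$; see \cite{KK,DM}. For
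real $s$ with $|s|>K^2$, the measure $\mu_s$ lies between
$(|s|\mp K^2)^2m$. Thus
\[
\alpha_0(1,|s|-K^2)\leq A(s)\leq C\alpha_0(1,|s|+K^2).
\]
Since $\alpha$ increases in $x$, also
$J_l(|s|-K^2)^2A\leq\Delta\leq Cs^2A$. Consequently,
\begin{equation}
|s|^{-1}\log\Delta(s)\to\tau,\quad A(s)/\Delta(s)\to0
\quad(s\to\pm\infty).
\label{eq:growth}
\end{equation}
For nonzero $h\in\mathrm L^1(0,\infty)$, one has
$\inf\operatorname{supp}h=-\limsup_{s\to\infty}s^{-1}\log|\widehat h(s)|$,
which here equals $\tau$. Moreover, $\widehat h=1/\Delta$ has no zeros
in $\operatorname{Re}s\geq0$.

Nyman's theorem \cite{Nym}, \cite[Sec.~4.7]{Dal} states that a function
in $\mathrm L^1(0,\infty)$ generates a dense convolution ideal if its
support reaches $0$ and its Laplace transform has no zeros in the
closed right half-plane. Applied to $h(\cdot+\tau)$, it gives
\eqref{eq:filter}.
\end{proof}

We next show that the response at the motor determines the kernels at
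the load. Fix a start-up time and a time unit,
\[
T_0>7\bar\tau,\qquad\ell:=T_0/7.
\]
Let $a:=f'(0)$, and let $p_a$ be the kernel from $v$ to $y$ of the
linearized plant, in which $F=-a\theta$. Objects belonging to a second
plant $\tilde P$ carry a tilde.

\begin{lemma}\label{lem:ident}
If $P,\tilde P\in\mathcal P$ satisfy $p_a=\tilde p_{\tilde a}$ on
$[0,4\ell]$, then $(g,h,p)=(\tilde g,\tilde h,\tilde p)$.
\end{lemma}
\begin{proof}
Set $\Delta_a:=\Delta+aA$ and $B_a:=B+aS$, and define
$\tilde\Delta_a,\tilde B_a$ likewise, using $\tilde a$. By
\eqref{eq:transfer},
\begin{equation}
\widehat p_a=B_a/\Delta_a,\qquad AB_a-S\Delta_a=1.
\label{eq:det}
\end{equation}
For $s>0$ we have $S\leq A$ and $A,B\leq C\Delta$. As the Taylor
coefficients are nonnegative, \eqref{eq:growth} shows that
$A,B,S,\Delta$ have exponential type at most $\tau$.

The function $Y:=B_a\tilde\Delta_a-\tilde B_a\Delta_a$ has type at most
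$2\bar\tau$. The hypothesis gives
$|Y(s)|\leq e^{(2\bar\tau-4\ell+o(1))s}$ as $s\to+\infty$, and
$2\bar\tau-4\ell<-2\bar\tau$. The indicator of a nonzero entire
function is at least minus its type \cite[Ch.~5]{Boas}. Hence $Y=0$.

By \eqref{eq:det}, $E:=A\tilde B_a-S\tilde\Delta_a$ now satisfies
$\tilde\Delta_a=E\Delta_a$ and $\tilde B_a=EB_a$. Since
$\tilde\Delta_a$ and $\tilde B_a$ have no common zero, $E$ has no
zeros. Thus $E=\nu e^{cs}$ with real $\nu\neq0$ and $c$. Using
\eqref{eq:growth} in both directions gives $c=\tilde\tau-\tau=-c$, so
$E=\nu$.

Put $R:=\nu(S\tilde A-A\tilde S)$. Then \eqref{eq:det} for both plants
gives
\[
A-\nu\tilde A=R\Delta_a,\qquad S-\nu\tilde S=RB_a.
\]
In particular, $R=A/\Delta_a-\nu^2\tilde A/\tilde\Delta_a$. On the four
rays $\arg s=\pm\pi/4,\pm3\pi/4$, the imaginary part of
\eqref{eq:green} yields
\[
|\Delta_a||A|\geq(|s|^2-K^2|s|)\,(J_m+J_l|A|^2)
\]
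for $|s|>K^2$. So $R\to0$ along these rays. Since $R$ is entire of
exponential type, the theorems of Phragm\'en--Lindel\"of and Liouville
give $R=0$.

Finally, $A(0)-S(0)=1$ holds for every plant, so $\nu=1$. Then
$\Delta_a(0)=1+aA(0)$ gives $a=\tilde a$. Hence $A,B,\Delta$ agree for
the two plants.
\end{proof}

\section{SAFETY-CONSTRAINED LOAD TRACKING}\label{sec:Track}
For $D\geq0$, let $\mathcal W_D$ be the set of measurable $w$ with
$|w|\leq D$ and $w=0$ on $[0,T_0]$. The reference $r$ is bounded,
uniformly continuous and zero on $[0,T_0+\bar\tau]$. We write
$e:=\theta-r$.

A \emph{controller} is a causal map from $y_n:=y+n$ to $u$ for which
the closed loop has exactly one solution on every finite interval.
Here $n$ is a measurable measurement error. For $n=0$, this includes
feedback of $\dot y$. All controllers are subject to the following
dead time.

\begin{lemma}\label{lem:dead}
Apply a controller, with $n=0$, to two plants with the same kernels
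and with disturbances $w,\tilde w$. If
$w-f(\theta)=\tilde w-\tilde f(\theta)$ on $[0,t_0]$, then
$v=\tilde v$ on $[0,t_0+\tau]$, and
$\theta-\tilde\theta=g*(F-\tilde F)$ on $[0,t_0+2\tau]$.
\end{lemma}
\begin{proof}
Feed the input $v$ of the first loop into the second plant. By
\eqref{eq:io}, the load torques agree on $[0,t_0]$, so the motor angles
agree on $[0,t_0+\tau]$. This produces a solution of the second loop on
that interval, and uniqueness gives $v=\tilde v$ there. Hence
$h*(v-\tilde v)=0$ on $[0,t_0+2\tau]$.
\end{proof}

A \emph{strategy of level $D$} for $P$ is a map
$\Sigma:\mathcal W_D\to\mathrm L^\infty$, $w\mapsto v$, with bounded
range, such that $v=0$ on $[0,T_0]$ and $v|_{[0,t+\tau]}$ depends only
on $w|_{[0,t]}$. No continuity is required. By Lemma~\ref{lem:dead},
any controller designed for $P$ induces a strategy, provided it is idle
on $[0,T_0]$ and keeps $u,y$ bounded uniformly over $\mathcal W_D$.

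We compare plants by the pseudometric
\begin{align*}
\dist(P,\tilde P):={}&\|g-\tilde g\|_1+\|h-\tilde h\|_1+\|p-\tilde p\|_1\\
&+\sup_{x\in\mathbb R}\frac{|f(x)-\tilde f(x)|}{1+|x|},
\end{align*}
which is continuous by Lemma~\ref{lem:kernels}. Our condition on the
family is the following.
\begin{itemize}
\item[(U)] If $P,\tilde P\in\mathcal P$ have the same kernels and
$f=\tilde f$ near $0$, then $f=\tilde f$ on $\mathbb R$.
\end{itemize}
It holds whenever all $f$ are real analytic, in particular for gravity
with an unknown mass. It allows identification by arbitrarily small
signals.

\begin{lemma}\label{lem:probe}
Assume (U). For every $\delta_0>0$ there are an input $v_c$ on
$[0,T_0]$ with $|v_c|\leq\delta_0$ and a number $\vartheta>0$ with the
following property. If the responses $y,\tilde y$ of
$P,\tilde P\in\mathcal P$ to $v_c$, with $w=0$, differ by at most
$\vartheta$ on $[0,T_0]$, then $\dist(P,\tilde P)<\delta_0$.
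\end{lemma}
\begin{proof}
By Gronwall's lemma, an input of size $\epsilon$ produces on $[0,T_0]$
the response of the linearized plant up to $O(\epsilon^2)$, uniformly
in $P$. The linearized step response $H$ of the load solves
$H+a\,g*H=h*1$. As $\ell>\tau$, it does not vanish identically on
$[0,\ell]$. By compactness, there are $c_1,c_2>0$ with
$\max_{[0,\ell]}|H|\geq c_1$ and $\max_{[0,2\ell]}|H|\leq c_2$ for all
$P\in\mathcal P$. Set
\[
v_0:=\epsilon\bigl(\tfrac{c_1}{2c_2}\mathbf 1_{[4\ell,T_0]}
-\mathbf 1_{[5\ell,T_0]}\bigr).
\]
If $t_1$ maximizes $|H|$ on $[0,\ell]$, the linearized load response to
$v_0$ has opposite signs at $4\ell+t_1$ and $5\ell+t_1$. Both values
are of order $\epsilon$, uniformly in $P$. We can therefore fix
$\epsilon\leq\delta_0/2$ so that, under $v_0$, the set
$\theta([0,6\ell])$ is a neighborhood of $0$ for every plant in
$\mathcal P$.

We claim that $v_c=v_0+1/j$ and $\vartheta=1/j^2$ work for large $j$.
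Otherwise there are, for infinitely many $j$, pairs of plants at
distance at least $\delta_0$ whose responses differ by at most $1/j^2$.
Let $(P,\tilde P)$ be a limit point of these pairs. Multiplying the
responses on $[0,4\ell]$ by $j$ and passing to the limit gives
$p_a*1=\tilde p_{\tilde a}*1$ there. By Lemma~\ref{lem:ident}, the
kernels of $P$ and $\tilde P$ agree.

Their responses to $v_0$ agree as well, so $h*(F-\tilde F)=0$ on
$[0,7\ell]$. Titchmarsh's convolution theorem gives $F=\tilde F$, and
hence $\theta=\tilde\theta$, on $[0,6\ell]$. Thus $f=\tilde f$ near
$0$, and (U) yields $\dist(P,\tilde P)=0$, a contradiction.
\end{proof}

The controller has two phases. On $[0,T_0]$ it applies $u=v_c-y_n$ and
records $y_n$. At time $T_0$ it selects a model $P$ from a finite list,
together with a strategy $\Sigma_P$ of level $D_P$, a number $\eta>0$
and a filter $\phi$ satisfying \eqref{eq:filter}. For $t>T_0$ it
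applies $u=v^\circ-y_n$, where
\begin{subequations}\label{eq:controller}
\begin{align}
X(t)&=\bigl(\phi*(y_n-p*v^\circ)\bigr)(t+\tau)+f(\theta^\circ(t-\eta)),\\
w^\circ&=\mathbf 1_{(T_0,\infty)}\operatorname{sat}_{D_P}X,\qquad
v^\circ=\Sigma_Pw^\circ,\\
\theta^\circ&=g*(w^\circ-f(\theta^\circ))+h*v^\circ.
\end{align}
\end{subequations}
Here $\operatorname{sat}_{D_P}$ is the projection onto $[-D_P,D_P]$.
Thus a copy of the model, the guide, is driven by a reconstructed
disturbance $w^\circ$. We denote its motor angle by $y^\circ$ and its
torque by $u^\circ=v^\circ-y^\circ$.

The advance by $\tau$ does not violate causality, because $v^\circ$ on
$[0,t]$ requires $w^\circ$ only on $[0,t-\tau]$. Since $\eta>0$ and
$\min\operatorname{supp}\phi>0$, every loop in \eqref{eq:controller}
through $X$ contains a positive delay. The closed loop therefore has a
unique global solution by the method of steps.

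\begin{theorem}\label{thm:one}
Assume (U) and let $D\geq0$. For each $P\in\mathcal P$, let $\Sigma_P$
be a strategy of some level $D_P>D$. Then, for every $\varepsilon>0$,
there are $\delta>0$ and one controller of the above form with the
following property. For every true plant $\tilde P\in\mathcal P$, every
$w\in\mathcal W_{D+\delta}$ and every $n$ with $|n|\leq\delta$, the
selected model satisfies $\dist(P,\tilde P)\leq\varepsilon$, and
\[
\|(u,y,\theta)-(u^\circ,y^\circ,\theta^\circ)\|_\infty\leq\varepsilon.
\]
Here $(u^\circ,y^\circ,\theta^\circ)$ is the trajectory of $P$ under
$\Sigma_P$ for a disturbance $w^\circ\in\mathcal W_{D_P}$. In
particular, $u$, $y$ and $\theta$ are uniformly bounded.
\end{theorem}
\begin{proof}
First fix a model $P$. For $\eta\in(0,1)$, choose $\phi$ and set
$\delta_P:=\eta/(1+\|\phi\|_1)$. Suppose that
\begin{equation}
\dist(P,\tilde P),\ |n|,\ |v_c|\leq\delta_P,\qquad
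w\in\mathcal W_{D+\delta_P}.
\label{eq:tol}
\end{equation}
We write $o(1)$ for terms that tend to zero with $\eta$, uniformly in
time and in all data satisfying \eqref{eq:tol}. Constants may now
depend on $P$, $D_P$ and $\Sigma_P$.

The true input satisfies $|v-v^\circ|\leq2\delta_P$. The signal
$v^\circ$ is bounded because $\Sigma_P$ has bounded range, and the true
load torque $F=w-\tilde f(\theta)$ is bounded by $D+1+K$. Hence
\begin{equation}
\begin{aligned}
\theta&=g*F+h*v^\circ+O(\delta_P),\\
y&=h*F+p*v^\circ+O(\delta_P).
\end{aligned}
\label{eq:true}
\end{equation}
In particular, $\theta$ is bounded and $F=w-f(\theta)+o(1)$.

Convolutions of a fixed $\mathrm L^1$ function with uniformly bounded
functions are uniformly equicontinuous. Therefore
$f(\theta^\circ(\cdot-\eta))=f(\theta^\circ)+o(1)$ and
$b_\eta*f(\theta)=f(\theta)+o(1)$. By \eqref{eq:true} and
\eqref{eq:filter},
\begin{align}
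X&=b_\eta*F+f(\theta^\circ)+o(1)\label{eq:X1}\\
&=b_\eta*w+f(\theta^\circ)-f(\theta)+o(1).\label{eq:X2}
\end{align}
Let $F^\circ:=w^\circ-f(\theta^\circ)$. From \eqref{eq:X1},
\[
F-F^\circ=(F-b_\eta*F)+(X-w^\circ)+o(1).
\]
Since $g*b_\eta\to g$ and $h*b_\eta\to h$ in $\mathrm L^1$, subtracting
the equations of the guide from \eqref{eq:true} gives
\begin{equation}
(|\theta-\theta^\circ|+|y-y^\circ|)(t)
\leq o(1)+C\int_0^t|X-w^\circ|.
\label{eq:shadow}
\end{equation}
On $[0,T_0]$ we have $w=w^\circ=0$, so \eqref{eq:X2} gives
$|X-w^\circ|\leq K|\theta-\theta^\circ|+o(1)$. By Gronwall's lemma, the
right side of \eqref{eq:shadow} is $o(1)$ at $t=T_0$. For $t>T_0$,
\eqref{eq:X2} gives
\[
|X|\leq D+K|\theta-\theta^\circ|+o(1).
\]
For small $\eta$, the saturation is thus inactive as long as
$|\theta-\theta^\circ|\leq(D_P-D)/(2K)$. During that time the integral
in \eqref{eq:shadow} does not grow. By continuity, this remains so
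forever, and the left side of \eqref{eq:shadow} is $o(1)$ on
$[0,\infty)$. The same follows for
$u-u^\circ=(v-v^\circ)-(y-y^\circ)$. We fix $\eta\leq\varepsilon$,
depending on $P$, so that the asserted estimate holds under
\eqref{eq:tol}.

It remains to select the model. Finitely many open balls with centers
$P_i$ and radii $\delta_{P_i}/2$ cover $\mathcal P$. Apply
Lemma~\ref{lem:probe} with $\delta_0:=\min_i\delta_{P_i}/2$. Choose a
finite set of plants whose responses to $v_c$ are $\vartheta/4$-dense
among all responses of $\mathcal P$. If $\delta\leq\delta_0$ is small
enough, the record of $y_n$ on $[0,T_0]$ is within $\vartheta/4$ of the
noise-free response of $\tilde P$.

Let $P'$ be a member of the finite set that fits the record best. Its
response is within $\vartheta$ of that of $\tilde P$, so
$\dist(P',\tilde P)<\delta_0$. The controller selects the center $P_i$
of a ball containing $P'$. Then \eqref{eq:tol} holds for $P=P_i$.
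\end{proof}

\section{ACHIEVABLE FUNNELS}\label{sec:Funnels}
Theorem~\ref{thm:one} reduces the problem to a single known plant. For
a measurable function $a(t)$ with $|a|\leq K$, the equation
$z=g*(w-az)$ has the solution $z(t)=\int_0^tG_a(t,t')w(t')\dd t'$. By
Gronwall's lemma, for $0\leq t-t'\leq2\tau$,
\begin{equation}
|G_a|\leq C,\qquad|G_a-G_{\tilde a}|\leq C\sup_{[t',t]}|a-\tilde a|.
\label{eq:G}
\end{equation}
The choice $a=f'(r)$ gives the impulse response $G:=G_{f'(r)}$ of the
load, linearized along the reference. Define
\begin{equation}
W_P(t):=\int_{I_t}|G(t,t')|\dd t',\quad
I_t:=[t-2\tau,t]\cap[T_0,\infty).
\label{eq:W}
\end{equation}

\begin{theorem}\label{thm:limit}
There is $C_0=C_0(K)$ such that the following holds for every
$P\in\mathcal P$ and $D>0$, with $\Lambda:=\tau\|f''\|_\infty$.

(i) Let $\psi$ be bounded. If a controller with $n=0$ achieves
$|e|\leq\psi$ for all $w\in\mathcal W_D$, then
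\[
\psi(t)\geq D\bigl(W_P(t)-C_0\Lambda\|\psi\|_\infty\bigr),\qquad t\geq0.
\]

(ii) For every $\varepsilon>0$, some strategy of level $D$ achieves
\[
|e(t)|\leq D\bigl(W_P(t)+C_0\Lambda D\bigr)+\varepsilon,\qquad t\geq0.
\]

(iii) Suppose that $(u^*,y^*,r)$ is a bounded trajectory of $P$ with
$w=0$, and that $u^*=0$ on $[0,T_0]$. Then some strategy of level $D$
achieves $\|(u,y,\theta)-(u^*,y^*,r)\|_\infty\leq C_PD$, where $C_P$
does not depend on $D$.
\end{theorem}
\begin{proof}
(i) Fix $t$ and apply the two disturbances
$w_\pm=\pm D\mathbf 1_{I_t}\operatorname{sgn}G(t,\cdot)$. By
Lemma~\ref{lem:dead}, the difference $z=\theta_+-\theta_-$ satisfies
$z=g*(w_+-w_--az)$ on $[0,t]$. Here $a$ is the mean of $f'$ between
$\theta_-$ and $\theta_+$, so that
$|a-f'(r)|\leq\|f''\|_\infty\|\psi\|_\infty$. Since
$z(t)\leq2\psi(t)$, the claim follows from \eqref{eq:G}.

We prove (ii) and (iii) together. Let $v^*$ be bounded and zero on
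$[0,T_0]$, and put
\[
c^*:=r+g*f(r),\qquad\varepsilon_*:=\|h*v^*-c^*\|_\infty.
\]
In (iii), $v^*=u^*+y^*$ gives $\varepsilon_*=0$. In (ii), $c^*$ is
bounded, uniformly continuous and zero on $[0,T_0+\tau]$. By
\eqref{eq:filter}, we can therefore make $\varepsilon_*$ arbitrarily
small by taking $v^*=\phi*c^*(\cdot+\tau)$ with small $\eta$.

Now take a new pair $\eta,\phi$ as in \eqref{eq:filter}. Let $\theta^t$
be the load angle produced by $v$ and the truncated disturbance
$w^t:=w\mathbf 1_{[0,t-2\tau]}$. Define
\begin{equation}
\begin{gathered}
\Phi^t:=w^t-f(\theta^t)+f(r),\qquad c(t):=-(g*\Phi^t)(t),\\
v:=v^*+\phi*c(\cdot+\tau).
\end{gathered}
\label{eq:pred}
\end{equation}
The value $c(t)$ depends only on $w|_{[0,t-2\tau]}$ and
$v|_{[0,t-\tau]}$. Since $\min\operatorname{supp}\phi>0$, the method of
steps determines $v$ uniquely, and $v|_{[0,t+\tau]}$ depends only on
$w|_{[0,t]}$. It also shows that $c=0$ on $[0,T_0+\tau]$. Moreover,
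$|c|\leq\|g\|_1(D+2K)$. Thus \eqref{eq:pred} is a strategy, and
$\Theta:=\|e\|_\infty$ is finite. By \eqref{eq:io},
\begin{equation}
|\theta^t(t)-r(t)|\leq\varepsilon_*
+\|h*\phi*c(\cdot+\tau)-c\|_\infty.
\label{eq:prederr}
\end{equation}

The functions $\theta$ and $\theta^t$ agree up to time $t-2\tau$.
Gronwall's lemma on $[t-2\tau,t+1]$ gives
\[
|\theta-\theta^t|\leq CD,\qquad|\Phi^t|\leq C(D+\Theta)
\quad\text{on }[0,t+1].
\]
For $0\leq\lambda\leq1$, it also gives
$\|\Phi^{t+\lambda}-\Phi^t\|_{\mathrm L^1(0,t+\lambda)}\leq CD\lambda$.
Consequently, $|c|\leq C(D+\Theta)$ and
\[
|c(t+\lambda)-c(t)|\leq C(D+\Theta)
\bigl(\lambda+\|g(\cdot+\lambda)-g\|_{\mathrm L^1(\mathbb R)}\bigr).
\]
By \eqref{eq:filter}, the last term in \eqref{eq:prederr} is therefore
at most $o(1)(D+\Theta)$ as $\eta\to0$, where $o(1)$ does not depend on
$D$, $w$ or $v^*$. Hence
$\Theta\leq CD+\varepsilon_*+o(1)(D+\Theta)$. For small $\eta$, we
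conclude that $\Theta\leq C(D+\varepsilon_*)$.

In (iii), fix such an $\eta$. Then $\Theta\leq CD$ and
$\|v-v^*\|_\infty\leq C\|\phi\|_1D$, and \eqref{eq:io} gives the
assertion.

In (ii), take $\varepsilon_*\leq\min\{D,\varepsilon/2\}$. The difference
$z=\theta-\theta^t$ satisfies $z=g*(w-w^t-az)$, with
$|a-f'(r)|\leq C\|f''\|_\infty D$ on $[0,t]$. By \eqref{eq:G},
$|z(t)|\leq D(W_P(t)+C\Lambda D)$. Adding \eqref{eq:prederr} and
choosing $\eta$ small proves the claim.
\end{proof}

We first apply the two theorems to small disturbances.

\begin{corollary}\label{cor:funnel}
(i) Assume (U). For every bounded $\varphi>0$, there are one controller
and $\delta>0$ such that $u,y$ are bounded and
\[
\sup_{t\geq0}\varphi(t)|\theta(t)-r(t)|<1
\]
for all $P\in\mathcal P$, $w\in\mathcal W_\delta$ and $|n|\leq\delta$.

(ii) Suppose in addition that every $P\in\mathcal P$ has a trajectory
as in Theorem~\ref{thm:limit}(iii) with $|u^*|\leq u_{\max}$ and
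$y_{\min}\leq y^*\leq y_{\max}$. Then, for any $\varepsilon>0$, the
controller and $\delta$ can be chosen so that also
$|u|\leq u_{\max}+\varepsilon$ and
$y_{\min}-\varepsilon\leq y\leq y_{\max}+\varepsilon$.

(iii) If (U) fails for a pair of plants with $\tau>0$, then there are a
reference $r$ and a constant $\varphi$ for which no controller achieves
the funnel bound for both plants, even with $w=n=0$.
\end{corollary}
\begin{proof}
For (i) and (ii), apply Theorem~\ref{thm:one} with $D=0$ to the
strategies of Theorem~\ref{thm:limit}(ii) and (iii), respectively,
with sufficiently small levels $D_P>0$.

For (iii), let the two plants have the same kernels, with $f=\tilde f$
near $0$ and $f(\theta_1)\neq\tilde f(\theta_1)$. Put
$T_1:=T_0+\bar\tau$, and choose $r$ with $r=\theta_1$ from time
$T_1+\tau$ on. Suppose that, for every small $\varepsilon$, some
controller achieves $|e|\leq\varepsilon$ for both plants.
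Lemma~\ref{lem:dead} with $t_0=T_1$ then gives
$|g*(f(r)-\tilde f(r))|\leq C\varepsilon$ on $[0,T_1+2\tau]$. So this
convolution vanishes there. Since $\dot g(0)>0$, Titchmarsh's theorem
gives $f(r)=\tilde f(r)$ on $[0,T_1+2\tau]$, a contradiction.
\end{proof}

Part (ii) says that torque limits and motor-angle constraints can be
kept together with the load funnel, up to an arbitrarily small margin,
if exact tracking respects them. We now turn to disturbances of fixed
size.

\begin{corollary}\label{cor:limit}
Assume (U), let $D>0$, and put $\bar\Lambda:=\sup_{\mathcal P}\Lambda$.

(i) For every $\varepsilon>0$, one controller keeps $u,y$ bounded and
achieves
\[
|e(t)|\leq D\sup_{P\in\mathcal P}W_P(t)+C_0\bar\Lambda D^2+\varepsilon,
\qquad t\geq0,
\]
for all plants in $\mathcal P$, all $w\in\mathcal W_D$ and all
sufficiently small $n$. If all plants are of type (a), the supremum can
be replaced by the value $W_P(t)$ of the true plant.

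(ii) Let $f=0$ for all plants, and let $\psi$ be bounded. The bound
$|e|\leq\psi+\varepsilon$ is achievable on $\mathcal P$ and
$\mathcal W_D$ for every $\varepsilon>0$ if and only if
$\psi\geq DW_P$ for all $P\in\mathcal P$.

(iii) The bound $|e|\leq\varepsilon$ is achievable on $\mathcal P$ and
$\mathcal W_D$ for every $\varepsilon>0$ if and only if every inertia
measure $m$ in the family is singular with respect to Lebesgue measure.
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{thm:one} to the strategies of
Theorem~\ref{thm:limit}(ii), with a level slightly above $D$. For type
(a), weak convergence implies $\mathrm L^1$ convergence of $\rho$, so
$\tau$ is continuous in $P$. So are $g$ and $f'$, locally uniformly.
Hence $P\mapsto W_P$ is continuous in the supremum norm. Plants at
distance zero have the same $W_P$, by Lemma~\ref{lem:kernels}(iii). By
compactness, $W_P$ is uniformly continuous with respect to $\dist$, and
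the model can be replaced by the true plant.

Part (ii) follows from (i) and Theorem~\ref{thm:limit}(i), since
$\Lambda=0$.

For (iii), note that $m$ is singular exactly when $\tau=0$. If this
holds throughout $\mathcal P$, then $W_P=0$ and $\bar\Lambda=0$, and
(i) applies. If some plant has $\tau>0$, then $W_P(t)>0$ for $t>T_0$,
because $G(t,t')\sim(t-t')/J_l$ as $t'\uparrow t$. For such $t$,
Theorem~\ref{thm:limit}(i) forces
$\varepsilon\geq DW_P(t)/(1+C_0\Lambda D)$.
\end{proof}

The disturbance-free start-up cannot be omitted. Consider chains of two
and of three unit discs, with unit springs, $\gamma=m$ and $f=r=0$.
Both are of type (b) with $\tau=0$, so Corollary~\ref{cor:limit}(iii)
applies to this pair. Suppose, however, that a controller achieved
$|\theta|\leq D/8$ for both chains and all $|w|\leq D$ acting from
$t=0$. Apply $w=D/2$ to the longer chain, and let $\chi$ be the angle
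of its middle disc. As long as $|\theta-\chi|\leq D$, the first two
discs form a closed-loop trajectory of the shorter chain with
disturbance $\theta-\chi$. Hence $|\chi|\leq D/8$ and
$|\theta-\chi|\leq D/4$, and by continuity this persists forever. But
then $\ddot\theta+\dot\theta\geq D/4$, so $\theta$ is unbounded, a
contradiction.

\section{NUMERICAL EXAMPLE}\label{sec:Example}
We evaluate the results in closed form; no closed-loop simulation is
reported. Consider a uniform shaft with physical length $L$, density
$\rho$ and rigidity $k$, and let $f=\kappa\sin$. Its impedance is
$Z=\sqrt{k\rho}$, and $\tau=L\sqrt{\rho/k}$.

For $r\in\mathrm W^{3,\infty}$, put
$M:=J_l\ddot r+d_l\dot r+\kappa\sin r$ and write
$z_\pm:=z(\cdot\pm\tau)$. By d'Alembert's formula, exact tracking is
obtained with the bounded signals
\begin{align*}
y^*(t)&=\tfrac12(r_++r_-)(t)+\tfrac1{2Z}\int_{t-\tau}^{t+\tau}M,\\
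u^*&=J_m\ddot y^*+d_m\dot y^*+\tfrac12(M_++M_-)
+\tfrac Z2(\dot r_+-\dot r_-).
\end{align*}
Hence Corollary~\ref{cor:funnel}(ii) applies when all parameters,
including $L$ and $\kappa$, range over compact intervals of positive
numbers.

Until the first reflection returns, the shaft acts on the load as a
damper with coefficient $Z$. If $r=\theta_0$ on
$[t-2\tau,t]\subset[T_0,\infty)$, then $W_P(t)=\int_0^{2\tau}|z|$, where
$z(0)=0$, $\dot z(0)=1/J_l$ and
\[
J_l\ddot z+(d_l+Z)\dot z+\kappa\cos(\theta_0)\,z=0.
\]
For $\kappa\cos\theta_0=0$, this gives
\[
W_P=\frac{2\tau}{d_l+Z}
-\frac{J_l\bigl(1-e^{-2\tau(d_l+Z)/J_l}\bigr)}{(d_l+Z)^2}.
\]

The parameters in \cite{HR} are $L=\rho=1$, $k=20$, $J_l=0.5$,
$d_l=0.75$ and $\kappa=3$. They give $W_P\approx0.063$, $0.067$ and
$0.072$ rad per unit disturbance torque for the hanging, horizontal and
upright load, respectively. If gravity were treated as an arbitrary
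disturbance of size $3$, the smallest funnel radius would be about
$0.20$ rad. Treated as an unknown element of an analytic family, it
imposes no lower bound on the radius.

\section{CONCLUSION}
For compact families of transmissions that start at rest, have an
undisturbed start-up and satisfy a unique continuation condition, the
load can be kept in a prescribed funnel using the motor angle alone.
Under these assumptions, not knowing the plant costs arbitrarily
little. The remaining limitation is the motion that a disturbance
causes during one round trip of the waves. We determined it exactly
when the disturbance is the only load torque, and to first order in
the disturbance size otherwise.

The construction relies on compactness. It gives no explicit bound on
the number of models or on the admissible measurement error, and the
controller is more complex than a classical funnel feedback. Such
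bounds, and the shortest possible start-up time, remain open.

\begin{thebibliography}{99}
\bibitem{HR} A.~Hastir and T.~Reis, ``Safety-constrained position
tracking of a flexible transmission system,'' arXiv:2610.31061, 2026.
\bibitem{IRS} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking
with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc.
Var.}, vol.~7, pp.~471--493, 2002.
\bibitem{BIR} T.~Berger, A.~Ilchmann, and E.~P. Ryan, ``Funnel control
-- a survey,'' arXiv:2310.03449, 2023.
\bibitem{HRpos} A.~Hastir and T.~Reis, ``Prescribed-performance position
tracking for infinite-dimensional passive systems,'' arXiv:2608.10940,
2026.
\bibitem{BGMR} T.~Berger, T.~Govindaraj, P.~Mitra, and T.~Reis,
``Analysis and funnel control for nonlinear drill strings,''
arXiv:2605.12032, 2026.
\bibitem{BBHR} T.~Berger, L.~N. Bikas, J.~Hachmeister, and G.~A.
Rovithakis, ``Prescribed performance control of uncertain higher
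relative degree nonlinear systems in the presence of delays,''
arXiv:2509.08601, 2025.
\bibitem{WK1} J.~Wang and M.~Krstic, ``Output-positive adaptive control
of hyperbolic PDE-ODE cascades,'' arXiv:2309.05596, 2023.
\bibitem{WK2} J.~Wang and M.~Krstic, ``Safe output regulation of coupled
hyperbolic PDE-ODE systems,'' arXiv:2512.05822, 2025.
\bibitem{FMRR} M.~Fliess, H.~Mounier, P.~Rouchon, and J.~Rudolph,
``Controllability and motion planning for linear delay systems with an
application to a flexible rod,'' in \emph{Proc. 34th IEEE Conf. Decis.
Control}, 1995.
\bibitem{SZ} Y.~Sara\c{c} and E.~Zuazua, ``Sidewise profile control of
1-d waves,'' arXiv:2101.00473, 2021.
\bibitem{BLK} N.~Bekiaris-Liberis and M.~Krstic, ``Compensation of wave
actuator dynamics for nonlinear systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~59, pp.~1555--1570, 2014.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin,
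\emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{And} B.~D.~O. Anderson, T.~S. Brinsmead, F.~De~Bruyne,
J.~Hespanha, D.~Liberzon, and A.~S. Morse, ``Multiple model adaptive
control. Part 1: Finite controller coverings,'' \emph{Int. J. Robust
Nonlinear Control}, vol.~10, pp.~909--929, 2000.
\bibitem{Mir} L.~Mirkin, ``On the dead-time compensation from $L^1$
perspectives,'' \emph{IEEE Trans. Autom. Control}, vol.~51,
pp.~1069--1073, 2006.
\bibitem{KN} M.~G. Krein and A.~A. Nudelman, ``On direct and inverse
problems for the boundary dissipation frequencies of a nonuniform
string,'' \emph{Soviet Math. Dokl.}, vol.~20, pp.~838--841, 1979.
\bibitem{KK} I.~S. Kac and M.~G. Krein, ``On the spectral functions of
the string,'' \emph{Amer. Math. Soc. Transl. (2)}, vol.~103,
pp.~19--102, 1974.
\bibitem{DM} H.~Dym and H.~P. McKean, \emph{Gaussian Processes, Function
Theory, and the Inverse Spectral Problem}. Academic Press, 1976.
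\bibitem{Nym} B.~Nyman, ``On the one-dimensional translation group and
semi-group in certain function spaces,'' Ph.D. thesis, Uppsala, 1950.
\bibitem{Dal} H.~G. Dales, \emph{Banach Algebras and Automatic
Continuity}. Oxford University Press, 2000.
\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\end{thebibliography}

\end{document}
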